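# Effective Resistance Sets the Speed of Analog Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog transmission is the standard way to run decentralized learning over the air, but its best possible convergence rate on nonconvex losses has been unknown. We determine this rate for high-dimensional models on networks with fading, link failures, interference, power limits and stragglers. The network enters the leading term through one number: its largest effective resistance $R$, when each link has its mean signal-to-noise ratio as conductance. After $T$ slots, channel noise contributes order $(R/T)^{2/3}$ to the squared gradient norm if the loss confines the model to a bounded set, and order $(R/T)^{1/2}$ otherwise. We give an algorithm that attains these rates and a lower bound for all analog algorithms, with arbitrary memory, feedback and adaptive gains. The bounds match up to absolute constants on every Rayleigh network without transmitter channel knowledge, and up to the maximum degree in general.

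## I. Introduction

In decentralized learning over the air, devices send scaled models or gradients without coding and let the channel add them [1], [2]. Receiver noise then enters the iterates, and the usual remedy is a small consensus step size. Jeong, Zecchin and Kountouris [3] analyzed this approach with random link failures and stragglers. Under an assumption on gradient staleness, they bounded the squared gradient norm by $O(T^{-1/4})$, with a constant that depends on the expected consensus rate. Diminishing mixing reaches any exponent below $1/3$ under bounded-variance message noise [4]. Saha et al. [5] transmit differences of iterates for convex problems. With a server and an error-free downlink, $O(T^{-1/2})$ is attainable [6]. The closest lower bounds [7], [8] concern convex losses and also assume a noiseless downlink. These works leave open how much of the slowdown is unavoidable when every link is noisy, and which property of an unreliable network controls it.

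This paper answers both questions. For $L$-smooth losses with initial gap $\Delta$ and model radius $B\le\infty$, the number of slots needed to reach gradient norm $\varepsilon$ is of order
$$
\frac{RL^2\Delta}{\varepsilon^3}\min\Big\{B,\frac{\Delta}{\varepsilon}\Big\}+\frac{L\Delta\,\sigma^2}{m(1-\rho)\,\varepsilon^4}.
$$
Here $m$ is the number of devices, $\rho$ their straggling probability and $\sigma^2$ the gradient variance. The second term is the centralized statistical cost. The first is the cost of analog communication. It arises because descent may follow a path of length $\Delta/\varepsilon$, and each stretch of length $B$ may have to cross the network with accuracy $\varepsilon/L$. One crossing takes about $R(LB/\varepsilon)^2$ slots.

We build on several earlier ideas. Elias [9] bounded the signal-to-noise ratio (SNR) of linear networks of Gaussian channels, including noisy feedback, and our bound for one crossing is in that spirit. Effective resistance is known to be the error variance of estimation from noisy differences [10]. Our encoder is a leaky version of the shifts in [11], and our treatment of stragglers follows [12]. Chain-like hard functions [13], [14] and their division between two groups of devices [15], [16] are standard. The main new ingredient of the lower bound is a chain with long links that stays in a bounded ball, and in which each link is revealed only by a very accurate copy of the previous one.

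## II. System Model

The devices $\mathcal V=\{1,\dots,m\}$, $m\ge2$, seek a stationary point of
$$
f(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad \theta\in\mathbb C^d\cong\mathbb R^{2d}.
$$
Gradients refer to the real inner product. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** *For known constants $L_i,L,\Delta,G>0$ and $B\in(0,\infty]$:*

- *$\nabla f_i$ is $L_i$-Lipschitz and $\frac1m\sum_iL_i\le L$;*
- *$f(0)-\inf f\le\Delta$ and $\frac1m\sum_i\|\nabla f_i(0)\|^2\le G^2$;*
- *$\langle\nabla f(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge B$.*

The last condition is empty for $B=\infty$. It holds with finite $B$ for any Lipschitz loss with weight decay. We write $B_\varepsilon=\min\{B,\Delta/\varepsilon\}$.

### A. Computation model

Each time slot has a computation step followed by a communication step. Device $i$ straggles with probability $\rho_i<1$, independently across slots and of the channels and oracles. Otherwise it obtains one stochastic gradient of $f_i$ at a point of its choice. Given the past, these gradients are independent across devices and unbiased, with variance at most $\sigma^2$. We set
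$$
\bar\sigma^2=\frac{\sigma^2}{m^2}\sum_{i=1}^m\frac1{1-\rho_i}.
$$

### B. Communication model

In slot $t$, device $j$ either transmits $x_j^t\in\mathbb C^d$ with $\|x_j^t\|\le1$, or listens and has $x_j^t=0$. A listening device $i$ knows its incoming gains and receives
$$
y_i^t=\sum_j h_{ij}^tx_j^t+z_i^t,\qquad z_i^t\sim\mathcal{CN}(0,I_d/d), \tag{1}
$$
with independent noise vectors. The matrices $H^t=(h^t_{ij})$ are i.i.d. over slots, with $h_{ii}=0$ and $\mathbb E|h_{ij}|^8<\infty$. Their law is known. A failed link has gain zero, and failures may be correlated within a slot.

The mean SNR from $j$ to $i$ is $s_{ij}=\mathbb E|h_{ij}|^2$. We assume that the directed graph $\{s_{ij}>0\}$ is strongly connected. The graph of a single slot need never be connected.

**Definition 1 (Effective resistance [17]).** *For $u\in\mathbb R^m$, let $\mathcal E(u)=\sum_{i,j}s_{ij}(u_i-u_j)^2$. For nonempty $A\subset\mathcal V$ and $q\notin A$, let*
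$$
R(A,q)^{-1}=\min\{\mathcal E(u):u|_A=0,\ u_q=1\},\qquad R=\max_{i\ne q}R(\{i\},q).
$$

The lower bound contains a factor $\kappa$ that accounts for beamforming. We set $\kappa=1$ if signals are chosen before $H^t$ is revealed and $\mathbb E[h_{ij}\overline{h_{il}}]=0$ for $j\ne l$. The latter holds for independent Rayleigh fading with failures independent of the phases. In all other cases, including signals that depend on $H^t$, we set $\kappa=\max_i|\{j:s_{ij}>0\}|$.

### C. Analog algorithms

**Definition 2.** *Let $\mathcal S_i$ be the complex span of the gradients that device $i$ has computed and the signals it has received so far. An algorithm is analog if every vector that device $i$ queries, transmits or outputs lies in $\mathcal S_i$. The coefficients and the stopping time may be any measurable functions of the past of the whole network and of a common random seed.*

This class contains the update rule of [3]. It also allows gradient tracking, momentum, clipping, transmission of differences, power control, relaying and linear feedback coding. It excludes quantization, sparsification and matrix precoding. Scalar side information is free. Our algorithm uses only one norm per broadcast, as is customary for power alignment [6].

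An algorithm has *accuracy* $\varepsilon$ if the output $\theta_i$ of every device satisfies $\mathbb E\|\nabla f(\theta_i)\|^2\le\varepsilon^2$. Let $T^\star(\varepsilon)$ be the infimum of the numbers $T$ such that, for every $d$ and $(L_i)$, some analog algorithm has accuracy $\varepsilon$ and expected duration at most $T$ on all admissible losses and oracles.

## III. Decentralized SGD with Analog Tracking

The algorithm uses a broadcast procedure for one vector and a tracker for a sequence of vectors. It needs no channel knowledge at the transmitters.

*Relaying.* To pass a vector of norm at most one over a link with $s_{ij}>0$, device $j$ transmits it alone for $l$ slots. Device $i$ projects $(ls_{ij})^{-1}\sum_t\overline{h^t_{ij}}\,y_i^t$ onto the unit ball. To relay several vectors to all devices, we repeat this along spanning trees and share the slots equally among the hops.

*Broadcast.* Suppose that device $o$ holds $v$ and has $n$ slots. It announces $\|v\|$, so we may assume $\|v\|=1$; a zero vector is delivered exactly. There are three phases of $\bar n=\lfloor n/3\rfloor$ slots.

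1. The vector $v$ is relayed. Each device $i$ obtains a rough copy $v_i$, with $v_o=v$.
2. In each slot, each device $j$ independently draws $a_j^t\in\{0,1,-1\}$ from the common seed, with probabilities $\frac12,\frac14,\frac14$. It listens if $a_j^t=0$ and otherwise transmits $a_j^tv_j$. Put $b_{ij}^t=\mathbf 1\{a_i^t=0\}h_{ij}^ta_j^t$. For each $j$ with $s_{ij}>0$, device $i$ estimates $v_j-v_i$ by
$$
D_{ij}=\frac4{\bar ns_{ij}}\sum_t\overline{b_{ij}^t}\Big(y_i^t-v_i\sum_lb_{il}^t\Big). \tag{2}
$$
3. The vectors $n^{1/4}D_{ij}$ are projected onto the unit ball, relayed and rescaled. This gives each device estimates $\hat D_{ij}$.

Device $q\ne o$ then takes the potential $u$ of a unit current from $o$ to $q$. This potential satisfies $\mathcal E(u)=R(\{o\},q)$ and
$$
\sum_{i,j}s_{ij}(u_j-u_i)(w_j-w_i)=w_o-w_q\quad\text{for all }w_1,\dots,w_m. \tag{3}
$$
It corrects its copy to
$$
\tilde v_q=v_q+\sum_{i,j}s_{ij}(u_j-u_i)\hat D_{ij} \tag{4}
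$$
and returns $\hat v_q=\tilde v_q/c_q$. The deterministic scalar $c_q$, defined in Appendix A, removes the bias.

*Tracker.* Fix $\nu\in(0,1/4]$. To convey $p^0,p^1,\dots$, the sender broadcasts $\delta^k$ and a receiver obtains $\hat\delta^k$. They start from $w^{-1}=\hat w^{-1}=0$ and use
$$
\begin{aligned}
\delta^k&=p^k-w^{k-1},& w^k&=(1-\nu)w^{k-1}+\sqrt\nu\,\delta^k,\\
\hat p^k&=\hat w^{k-1}+\hat\delta^k,& \hat w^k&=(1-\nu)\hat w^{k-1}+\sqrt\nu\,\hat\delta^k.
\end{aligned} \tag{5}
$$

In Algorithm 1, an arbitrary device, labeled 1, keeps the reference model. The map $\Pi_B$ projects onto the ball of radius $B$.

> **Algorithm 1: Decentralized SGD with analog tracking**
>
> **Input:** $\theta^0=0$; parameters $N,n,n',\nu$; $n_i=\lceil n(L_i+L)/(mL)\rceil$ for $i\in\mathcal V$.
>
> **For** $k=0,\dots,N-1$:
> 1. Device 1 feeds $\theta^k$ to a tracker, using $n$ slots. Device $i$ obtains $\theta_i^k$.
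> 2. Each device $i$ computes gradients at $\theta_i^k$. This lasts $n$ slots, and longer if needed until every device has one. Device $i$ averages its gradients into $g_i^k$.
> 3. If $k=0$, each device in turn broadcasts $g_i^0$, using $n'$ slots. Device 1 obtains $\tilde g_i$.
> 4. Each device in turn feeds $p_i^k=g_i^k-g_i^0$ to its own tracker, using $n_i$ slots. Device 1 obtains $\hat p_i^k$.
> 5. Device 1 sets $\hat g^k=\frac1m\sum_i(\tilde g_i+\hat p_i^k)$ and $\theta^{k+1}=\Pi_B\big(\theta^k-\hat g^k/(2L)\big)$.
>
> **Output:** $\theta_i^k$ at device $i$, for a common uniformly random $k<N$.

## IV. Convergence Analysis

We bound the errors caused by the channel and by the stragglers, combine them into a guarantee, and then show that it cannot be improved.

### A. Effect of Communication Failures

**Lemma 1 (Broadcast error).** *There is an integer $n_0\ge R$, depending only on the law of $H$, such that for all $n\ge n_0$, all $d$ and all devices $o,q$,*
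$$
\mathbb E\hat v_q=v,\qquad \mathbb E\|\hat v_q-v\|^2\le\frac{52R}{n}\|v\|^2.
$$

*Proof.* See Appendix A.

For a random sequence $a=(a^0,\dots,a^{N-1})$, put
$$
\|a\|_N^2=\frac1N\sum_k\mathbb E\|a^k\|^2,\qquad(\partial a)^k=a^k-(1-\nu)a^{k-1},\qquad a^{-1}=0.
$$

**Lemma 2 (Tracking error).** *Suppose that the tracker uses $n\ge n_0$ slots per vector. Its input $p^k$ may depend on everything that precedes its broadcast. For any decomposition $p=a+b$,*
$$
\|\hat p-p\|_N^2\le\frac{CR}{n}\Big(\frac1\nu\|\partial a\|_N^2+\|b\|_N^2\Big).
$$

*Proof.* See Appendix B.

Only the slowly varying part $a$ pays the accumulation factor $1/\nu$. We will place the sampling noise in $b$.

### B. Effect of Computation Failures

Each device averages its own samples, so unequal speeds cause no bias. In step 2, device $i$ has at least $\max\{1,M_i\}\ge(M_i+1)/2$ samples, where $M_i$ is binomial with parameters $n$ and $1-\rho_i$. We have $\mathbb E(M_i+1)^{-1}\le1/(n(1-\rho_i))$. Conditioning on the straggling pattern shows that the errors $\zeta_i^k=g_i^k-\nabla f_i(\theta_i^k)$ are centered and uncorrelated across devices, with
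$$
\frac1{m^2}\sum_i\mathbb E\|\zeta_i^k\|^2\le\frac{2\bar\sigma^2}{n}. \tag{6}
$$
No assumption on staleness is needed.

### C. Convergence Guarantee

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\le\min\{\sqrt{L\Delta},LB/4\}$. For a large absolute constant $C_1$, choose*
$$
N=\Big\lceil\frac{C_1L\Delta}{\varepsilon^2}\Big\rceil,\qquad \nu=\max\Big\{\frac1N,\frac\varepsilon{LB}\Big\},
$$
$$
n=\Big\lceil C_1\Big(\frac R\nu+\frac{\bar\sigma^2}{\varepsilon^2}\Big)\Big\rceil+mn_0,\qquad n'=\Big\lceil\frac{C_1RG^2}{m\varepsilon^2}\Big\rceil+n_0.
$$
*Then Algorithm 1 has accuracy $\varepsilon$ in every dimension, and its expected duration is at most*
$$
C\left[\frac{RL^2\Delta B_\varepsilon}{\varepsilon^3}+\frac{L\Delta\bar\sigma^2}{\varepsilon^4}+\frac{RG^2+L\Delta\big(mn_0+\sum_i(1-\rho_i)^{-1}\big)}{\varepsilon^2}\right]. \tag{7}
$$

*Proof.* See Appendix C.

### D. Matching Lower Bound

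Below, $C_0$ is a large absolute constant. The threshold for "small $\varepsilon$" may depend on the network and on the other problem parameters.

**Theorem 2.** *Let $B\ge C_0\sqrt{\Delta/L}$. Let $A,A'\subset\mathcal V$ be disjoint, nonempty and of equal size, and put $R_*=\min_{q\in A'}R(A,q)$. For all small $\varepsilon$ and then all large $d$, there are losses satisfying Assumption 1, with $L_i\le mL/|A|$, that have the following property. For every analog algorithm with exact gradients, with probability at least $3/4$,*
$$
\|\nabla f(\theta)\|\ge2\varepsilon\quad\text{for all }\theta\in\mathcal S_1+\dots+\mathcal S_m
$$
*throughout the first $cR_*L^2\Delta B_\varepsilon/(\kappa\varepsilon^3)$ slots.*

*Proof.* See Appendices D and E.

The conclusion covers the average of the local models, which is the quantity studied in [3]. A dimension polynomial in $1/\varepsilon$ suffices. Some such condition is necessary, because $d$ received noise vectors already span $\mathbb C^d$.

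**Theorem 3 (Minimax complexity).** *Let $B\ge C_0\sqrt{\Delta/L}$ and $\rho_i=\rho$ for all $i$, so that $\bar\sigma^2=\sigma^2/(m(1-\rho))$. On every network of Section II and for all small $\varepsilon$,*
$$
c\left[\frac{RL^2\Delta B_\varepsilon}{\kappa\,\varepsilon^3}+\frac{L\Delta\bar\sigma^2}{\varepsilon^4}\right]\le T^\star(\varepsilon)\le C\left[\frac{RL^2\Delta B_\varepsilon}{\varepsilon^3}+\frac{L\Delta\bar\sigma^2}{\varepsilon^4}\right].
$$

*Proof.* See Appendix F.

For bounded $\kappa$ and large $T$, the best squared gradient norm is therefore of order
$$
\min\left\{\Big(\frac{RL^2\Delta B}{T}\Big)^{2/3},\ L\Delta\sqrt{\frac RT}\right\}+\sigma\sqrt{\frac{L\Delta}{m(1-\rho)T}}. \tag{8}
$$
With exact gradients and noiseless links the optimal rate is $1/T$ [13], [16]. No analog algorithm attains it at any finite SNR.

With stochastic gradients, the centralized rate is retained exactly when $RLB_\varepsilon\varepsilon=O(\bar\sigma^2)$. For finite $B$ this holds at all small $\varepsilon$. For $B=\infty$ it reads $RL\Delta=O(\bar\sigma^2)$, a condition that longer training does not relax.

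## V. Examples

We evaluate the bounds on the three topologies considered in [3]. Links have independent Rayleigh fading and fail independently. Let $s$ be the probability that a link is up, multiplied by its mean SNR when it is up. Standard resistance estimates [17] give the following orders.

| Topology | Inverse spectral gap without failures | $R$ |
|---|---|---|
| Ring | $m^2$ | $m/s$ |
| Two-dimensional torus | $m$ | $(\log m)/s$ |
| Full mesh | $1$ | $1/(ms)$ |

Failures thus act on (8) only as a loss of mean SNR, and the spectral gap does not predict the cost of noise. On a ring with $B=\infty$, the speedup from adding devices ends at $m\asymp\sigma\sqrt{s/((1-\rho)L\Delta)}$. Beyond that size, the worst-case training time grows linearly in $m$.

These conclusions also hold if every local loss must be $L$-smooth. Take $A,A'$ to be opposite quarter arcs of the ring, opposite quarter bands of the torus, or two halves of the mesh. Then $|A|\ge cm$, and the Nash-Williams inequality [17] gives $R_*\ge cR$. It remains to apply Theorem 2 with $cL$ in place of $L$, enlarging $C_0$ accordingly.

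## VI. Conclusion

We have characterized the minimax rate of analog decentralized learning on smooth nonconvex losses. The channel term has exponent $2/3$ for confined models and $1/2$ otherwise, and it depends on the network through effective resistance. The lower bound concerns analog algorithms in high dimension and does not restrict coded schemes. The exact gain from transmit beamforming, which is at most a factor of order $\kappa$, remains open.

## Appendix

### A. Proof of Lemma 1

Let $\|v\|=1$ and $q\ne o$. In this proof, $O(\cdot)$ hides constants that depend only on the law of $H$.

A hop of $l$ slots with input $w$ has error, before projection,
$$
\Big(\frac1{ls_{ij}}\sum_t|h^t_{ij}|^2-1\Big)w+\frac1{ls_{ij}}\sum_t\overline{h_{ij}^t}\,z_i^t.
$$
This is $O(l^{-1/2})$ in $L^4$, because $\mathbb E|h_{ij}|^8<\infty$ and $\mathbb E\|z_i^t\|^4\le2$. Projection does not increase the error. Hence relaying at most $m^2$ vectors in $\bar n$ slots has $L^4$ error $O(n^{-1/2})$. In particular, $v_i-v=O(n^{-1/2})$ in $L^4$.

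Substituting (1) into (2) gives
$$
D_{ij}=\sum_l\Big[\frac4{\bar ns_{ij}}\sum_t\overline{b_{ij}^t}b_{il}^t\Big](v_l-v_i)+N_{ij},\qquad N_{ij}=\frac4{\bar ns_{ij}}\sum_t\overline{b_{ij}^t}\,z_i^t.
$$
The random signs give $\mathbb E[\overline{b_{ij}}b_{il}]=\frac14s_{ij}\mathbf 1\{j=l\}$. The bracket is therefore $\mathbf 1\{j=l\}+O(n^{-1/2})$ in $L^4$, and
$$
D_{ij}=v_j-v_i+N_{ij}+O(1/n)\quad\text{in }L^2.
$$
The same identity shows that the $N_{ij}$ are uncorrelated, with $\mathbb E\|N_{ij}\|^2=4/(\bar ns_{ij})$. The brackets are independent of the rough copies, so $D_{ij}=O(n^{-1/2})$ in $L^4$.

In phase 3, the initial projection changes $D_{ij}$ by at most
$$
\|D_{ij}\|\mathbf 1\{\|D_{ij}\|>n^{-1/4}\}\le n^{1/4}\|D_{ij}\|^2,
$$
which is $O(n^{-3/4})$ in $L^2$. Relaying adds $n^{-1/4}O(n^{-1/2})$. By (3) and (4),
$$
\tilde v_q-v=\sum_{i,j}s_{ij}(u_j-u_i)N_{ij}+O(n^{-3/4})\quad\text{in }L^2.
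$$
The sum has second moment $4\mathcal E(u)/\bar n\le4R/\bar n$. Thus $\mathbb E\|\tilde v_q-v\|^2\le13R/n\le1/4$ for all large $n$.

The procedure commutes with unitary maps applied to $v$ and to the noise, and the law of the noise is invariant under them. So $\mathbb E\tilde v_q$ is fixed by every unitary map that fixes $v$, and equals $c_qv$ for a scalar $c_q$ that does not depend on the unit vector $v$. The error bound gives $|c_q-1|\le1/2$. Division by $c_q$ removes the bias and multiplies the variance by at most four. ∎

### B. Proof of Lemma 2

The errors $\xi^k=\hat\delta^k-\delta^k$ are martingale differences by Lemma 1. From (5),
$$
\hat p^k-p^k=\xi^k+\sqrt\nu\sum_{l<k}(1-\nu)^{k-1-l}\xi^l. \tag{9}
$$
Since $\nu\sum_{j\ge0}(1-\nu)^{2j}\le1$, orthogonality gives
$$
\|\hat p-p\|_N^2\le2\|\xi\|_N^2\le\frac{104R}n\|\delta\|_N^2.
$$

Eliminating $w$ from (5) gives $\delta^k=(1-\nu-\sqrt\nu)\delta^{k-1}+(\partial p)^k$. Let $S$ be the delay operator and $Q=(I-(1-\nu-\sqrt\nu)S)^{-1}$. Then $\delta=Q\partial p$ and $\|Q\|\le\nu^{-1/2}$. Moreover, $Q\partial=I-\sqrt\nu\,QS$ has norm at most two. Hence $\|\delta\|_N\le\nu^{-1/2}\|\partial a\|_N+2\|b\|_N$. ∎

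### C. Proof of Theorem 1

All second moments below are finite, by induction on $k$. Put $e^k=\hat g^k-\nabla f(\theta^k)$, $r^0=0$ and $r^k=\theta^k-\theta^{k-1}$. Define
$$
X=L^2\|r\|_N^2,\qquad W=X+\varepsilon^2,\qquad\mu=\frac R{n\nu}\le\frac1{C_1}.
$$
Until we count the slots, the constants $C$ do not depend on $C_1$.

*Descent.* The projection moves radially inward through the region $\|\theta\|\ge B$, so it does not increase $f$. By smoothness,
$$
f(\theta^{k+1})\le f(\theta^k)-\frac1{4L}\Big(\|\nabla f(\theta^k)\|^2+\frac12\|\hat g^k\|^2-\|e^k\|^2\Big).
$$
Since $\|\hat g^k\|\ge2L\|r^{k+1}\|$, summing over $k$ gives
$$
\|\nabla f(\theta)\|_N^2+2X\le\frac{4L\Delta}N+\|e\|_N^2. \tag{10}
$$

*Local models.* If $\nu=\varepsilon/(LB)$, then $\nu\|\theta\|_N\le\varepsilon/L$. If $\nu=1/N$, then $\nu\|\theta\|_N\le\|r\|_N$ by Cauchy–Schwarz. In both cases $L^2(\|r\|_N+\nu\|\theta\|_N)^2\le8W$. With $a_i^k=\nabla f_i(\theta^k)-\nabla f_i(0)$, it follows that
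$$
L^2\|\partial\theta\|_N^2\le8W,\qquad\|\partial a_i\|_N^2\le8(L_i/L)^2W.
$$
Lemma 2 now gives
$$
L^2\|\theta_i-\theta\|_N^2\le C\mu W. \tag{11}
$$

*Gradient error.* We have
$$
e^k=\frac1m\sum_i\Big[\big(\nabla f_i(\theta_i^k)-\nabla f_i(\theta^k)\big)+\zeta_i^k+(\tilde g_i-g_i^0)+(\hat p_i^k-p_i^k)\Big].
$$
We bound the four averages in $\|\cdot\|_N^2$. The first is at most $C\mu W$ by (11) and the triangle inequality. The second is at most $2\bar\sigma^2/n$ by (6).

Each broadcast error has conditional mean zero, so errors of distinct broadcasts are orthogonal. Since $\theta_i^0=0$ and $n'\ge R$, the third average is at most $CRG^2/(mn')+C\bar\sigma^2/n$.

For the fourth, write $p_i=a_i+b_i$, where
$$
b_i^k=\nabla f_i(\theta_i^k)-\nabla f_i(\theta^k)+\zeta_i^k-\zeta_i^0.
$$
By (9), the errors of different trackers are orthogonal. Lemma 2 and (11) bound this average by
$$
\frac C{m^2}\sum_i\frac R{n_i}\Big[\frac{L_i^2}{L^2}\Big(\frac1\nu+\mu\Big)W+\|\zeta_i\|_N^2+\mathbb E\|\zeta_i^0\|^2\Big]\le C\mu W+\frac{C\bar\sigma^2}n.
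$$
Here we used $n_i\ge n/m\ge n_0\ge R$ and $\sum_iL_i^2/(m^2L^2n_i)\le1/n$.

*Accuracy.* With the stated parameters, (10) becomes
$$
\|\nabla f(\theta)\|_N^2+2X\le\frac C{C_1}(X+\varepsilon^2).
$$
For large $C_1$, this gives $\|\nabla f(\theta)\|_N^2+X\le\varepsilon^2/4$, and (11) gives $L\|\theta_i-\theta\|_N\le\varepsilon/2$. Hence $\|\nabla f(\theta_i)\|_N\le\varepsilon$, as required.

*Duration.* We have $\sum_in_i\le3n$, and step 2 takes at most $n+\sum_i(1-\rho_i)^{-1}$ slots in expectation. The expected duration is thus at most $N\big(5n+\sum_i(1-\rho_i)^{-1}\big)+mn'$. Since $1/\nu\le CLB_\varepsilon/\varepsilon$, this proves (7). ∎

### D. Construction of the Hard Loss

Fix an integer $K\ge2$ and a real $\Lambda\ge32K$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the first standard basis vectors of $\mathbb C^d$. Write $x[j]$ for the real part of the $j$th coordinate of $x$, and put
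$$
P_kx=x-\sum_{j\le k}x[j]\mathbf e_j.
$$
Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $1\le j\le K$, define
$$
\begin{aligned}
\psi(x)&=\tfrac\Lambda2\|x\|^2+8K(\|x\|-1)_+^2,\\
\phi_j(s)&=\int_0^{s_+}\big((\Lambda+4j)t+\min\{\Lambda t,1\}\big)\,dt,\\
\Gamma_j(x)&=x[j]\;\chi(\Lambda\|P_{j-1}x\|)\,\big(1-\chi(4x[j-1])\big).
\end{aligned}
$$
We call $\Gamma_j$ a *gate*. It is supported in
$$
O_j=\{x:\|P_{j-1}x\|\le2/\Lambda,\ x[j-1]\ge1/4\}.
$$
For $j=1$, the factor and the condition involving $x[0]$ are omitted.

The closed sets $O_j$ are disjoint: if $j<l$ and $x\in O_l$, then $\|P_{j-1}x\|\ge1/4>2/\Lambda$. On $O_j$ we have $|x[j]|\le2/\Lambda$. Therefore $|\Gamma_j|\le2/\Lambda$, $\|\nabla\Gamma_j\|\le C$ and $\|\nabla^2\Gamma_j\|\le C\Lambda$, and the same bounds hold for any sum of distinct gates.

Fix an absolute constant $\gamma\in(0,1/4]$ with $\gamma\|\nabla\Gamma_j\|\le1/4$. Put $\eta=\gamma/(6\Lambda\sqrt K)$ and
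$$
U_j(x)=\chi(\|x\|/2)\big(\phi_j(x[j]-\eta)+\gamma\Gamma_j(x)\big),\qquad\Phi=\psi-\sum_{j=1}^KU_j.
$$

**Lemma 3.**

1. *The function $\psi$ and every sum of distinct $U_j$ are $C\Lambda$-smooth.*
2. *$\Phi(0)=0$ and $\Phi\ge-37K$.*
3. *If $\|x\|\ge2$, then $\langle\nabla\Phi(x),x\rangle\ge\|x\|$.*
4. *If $\|\nabla\Phi(x)\|<\gamma/2$, then $\|x\|<2$ and $x[K]>1/2$.*

*Proof.* (1) The claim for $\psi$ follows from $K\le\Lambda$. Each $\phi_j'$ is $3\Lambda$-Lipschitz and vanishes on the negative axis, and the $\phi_j$ act on different coordinates. On the ball of radius 4, the sum that multiplies $\chi(\|x\|/2)$ therefore has value, gradient and smoothness constant at most $C\Lambda$. The product rule gives the claim.

(2) The value at zero is immediate. We have $0\le\phi_j(s-\eta)\le(\Lambda+4K)s^2/2+|s|$. So $\Phi\ge-2K\|x\|^2-\sqrt K\|x\|-1\ge-37K$ on that ball. Outside it, $\Phi=\psi>0$.

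(3) Write $\nabla\psi(x)=(\Lambda+\lambda)x$, where
$$
\lambda=16K(1-1/\|x\|)_+\in[0,\Lambda/2].
$$
For $\|x\|\ge2$ we have $\lambda\ge8K$. The radial derivative of $\chi(\|x\|/2)\sum_j\phi_j(x[j]-\eta)$ is at most $(\Lambda+4K)\|x\|+\sqrt K$, because $\chi'\le0\le\phi_j$. The gates contribute at most $1/2$ in absolute value. The radial derivative of $\Phi$ is thus at least $8K-\sqrt K-1/2\ge1$.

(4) By part 3, $\|x\|<2$. Let $g$ be the gradient of $\psi(x)-\sum_j\phi_j(x[j])$. Removing the shifts $\eta$ changes the gradient by at most $3\Lambda\eta\sqrt K=\gamma/2$. Hence
$$
\Big\|g-\gamma\sum_j\nabla\Gamma_j(x)\Big\|<\gamma,\qquad\text{and so}\qquad\|g\|\le\frac12. \tag{12}
$$
We have $P_Kg=(\Lambda+\lambda)P_Kx$ and
$$
g[j]=\begin{cases}(\Lambda+\lambda)\,x[j],&x[j]\le0,\\(\lambda-4j-\Lambda)\,x[j],&0<x[j]\le1/\Lambda,\\(\lambda-4j)\,x[j]-1,&x[j]>1/\Lambda.\end{cases}
$$
Call $j$ *active* in the third case. Every inactive $j$ has $g[j]\le-\Lambda|x[j]|/2$. Consequently $\|x-\sum_{j\text{ active}}x[j]\mathbf e_j\|\le2\|g\|/\Lambda\le1/\Lambda$. Let $k$ be the largest active index, or $0$ if there is none. Then $\|P_kx\|\le1/\Lambda$.

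Suppose that $k\ge1$. Every active $j$ has $(\lambda-4j)x[j]\in[1/2,3/2]$. Thus $\lambda>4k$, which forces $\|x\|>1$. It also gives $x[j]\le3/(8(k-j))$ for active $j<k$. Therefore
$$
x[k]^2\ge1-\frac9{64}\cdot\frac{\pi^2}6-\frac1{\Lambda^2}>\frac14.
$$

If $0\le k<K$, the cutoff factors of $\Gamma_{k+1}$ consequently take their maximum value 1 at $x$. So $\nabla\Gamma_{k+1}(x)=\mathbf e_{k+1}$, and the other gates vanish near $x$. Component $k+1$ of the first vector in (12) is then $g[k+1]-\gamma\le-\gamma$, a contradiction. Hence $k=K$ and $x[K]>1/2$. ∎

### E. Proof of Theorem 2

*Step 1: the instance.* Devices in $A$ *own* the odd indices $j\le K$, and devices in $A'$ own the even ones. Let
$$
\Phi_i=\psi-\frac m{|A|}\sum_{j\text{ owned by }i}U_j,\qquad f_i(\theta)=\frac{4\varepsilon b}\gamma\,\Phi_i(\theta/b).
$$
The average of the $\Phi_i$ is $\Phi$. For a small absolute constant $c_1\le1/2$, choose
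$$
b=c_1B_\varepsilon,\qquad\Lambda=\frac{c_1Lb}\varepsilon,\qquad K=2\Big\lfloor\frac{c_1\Delta}{\varepsilon b}\Big\rfloor\ge2.
$$
The condition $\Lambda\ge32K$ holds when $Lb^2\ge64\Delta$, hence for large $C_0$ and small $\varepsilon$. Also $\|\nabla f_i(0)\|\le4m\varepsilon\le G$ for small $\varepsilon$. Parts 1–3 of Lemma 3 give the rest of Assumption 1 and the bound $L_i\le mL/|A|$.

Scaling does not change spans, so we describe queries in the variable $x=\theta/b$. Set
$$
n=\Big\lfloor\frac{R_*\Lambda^2}{3200\kappa}\Big\rfloor,\qquad T_0=\Big\lfloor\frac{nK}4\Big\rfloor.
$$
For small $\varepsilon$, we have $T_0\ge cR_*L^2\Delta B_\varepsilon/(\kappa\varepsilon^3)$. If the algorithm stops, we extend it by idle slots.

*Step 2: the noise is almost orthonormal.* Let $Z$ have as columns the $mT_0$ noise vectors of the first $T_0$ slots. Let $Z'$ be its first $K$ rows and $Z''$ the others. Define the event
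$$
\Omega=\big\{\|Z''\beta\|\ge\|\beta\|/2\ \text{ and }\ \|Z'\beta\|\le\eta\|\beta\|/16\ \text{ for all }\beta\big\}.
$$
We have $\mathbb E\|Z'\|_F^2=KmT_0/d$ and $\mathbb E\|Z''^*Z''-I\|_F^2\le(mT_0)^2/d+mT_0K^2/d^2$. Thus $\Pr(\Omega)\ge7/8$ once $d$ exceeds a polynomial in $m,T_0,K,\Lambda$.

All vectors held up to slot $T_0$ have the form $x=\sum_{j\le K}\alpha_j(x)\mathbf e_j+Z\beta(x)$. On $\Omega$ the coefficients are unique, and
$$
\|\beta(x)\|\le2\|P_Kx\|,\qquad|\mathbf e_j^*x-\alpha_j(x)|\le\eta\|x\|/8. \tag{13}
$$
Steps 3 and 4 are deterministic arguments on $\Omega$, up to slot $T_0$. They apply however the algorithm chooses its coefficients.

*Step 3: directions appear in order.* If $\|x\|\ge4$, then $\nabla\Phi_i(x)$ is a multiple of $x$. Otherwise it is a linear combination of

- the vector $x$;
- the vectors $\mathbf e_j$, for owned $j$ with $x[j]>\eta$;
- the vectors $\mathbf e_1,\dots,\mathbf e_j$, for an owned $j$ with $x\in O_j$.

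Let $\tau_j$ be the first slot in which an owner of $j$ completes a query in $O_j\cap\{\|x\|<4\}$. Suppose that at the start of a slot all held vectors have $\alpha_j=0$ for $j>k$. By (13), every query with $\|x\|<4$ has $|x[j]|\le\eta/2$ for $j>k$. It activates no $\phi_j$ with $j>k$ and lies in no $O_j$ with $j>k+1$. The only new direction it can produce is $\mathbf e_{k+1}$, through $O_{k+1}$.

By induction, the times $\tau_1,\tau_2,\dots$ occur in strictly increasing order, and all held vectors have $\alpha_j=0$ before slot $\tau_j$.

*Step 4: passing a gate requires energy.* Fix an odd $k$ with $\tau_{k+1}\le T_0$, and let $q\in A'$ be a device whose query defines $\tau_{k+1}$. Let $u$ be the minimizer in the definition of $R(A,q)$. Put
$$
J_i^t=\sum_jh_{ij}^t(u_i-u_j)\,\alpha_k(x_j^t). \tag{14}
$$
Define a complex-linear functional $\ell$ by $\ell(z_i^t)=J_i^t$ for $\tau_k\le t<\tau_{k+1}$, and $\ell=0$ on the other noise vectors and on $\mathbf e_1,\dots,\mathbf e_K$. We claim that until the start of slot $\tau_{k+1}$,
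$$
\ell(x)=u_i\,\alpha_k(x)\qquad\text{for all }i\text{ and all }x\in\mathcal S_i. \tag{15}
$$

Before slot $\tau_k$, both sides vanish. Both are linear, so it suffices to check each new generator of $\mathcal S_i$. For a received signal, the induction hypothesis and (14) give
$$
\ell(y_i^t)=\sum_jh_{ij}^tu_j\alpha_k(x_j^t)+J_i^t=u_i\sum_jh_{ij}^t\alpha_k(x_j^t)=u_i\alpha_k(y_i^t).
$$
By Step 3, a gradient computed before $\tau_{k+1}$ is a combination of the query, of $\mathbf e_1,\dots,\mathbf e_{k-1}$, and, only if $i\in A$, of $\mathbf e_k$. Each of these satisfies the identity in (15), the last because $u|_A=0$. This proves the claim.

The query $x\in\mathcal S_q\cap O_{k+1}$ has $x[k]\ge1/4$, $\|P_kx\|\le2/\Lambda$ and $\|x\|<4$. By (13), $|\alpha_k(x)|\ge1/5$ and $\|\beta(x)\|\le4/\Lambda$. Since $u_q=1$, (15) gives $|\ell(x)|\ge1/5$. Cauchy–Schwarz then yields
$$
\sum_{t=\tau_k}^{\tau_{k+1}-1}Y_t\ge\frac{\Lambda^2}{400},\qquad Y_t=\sum_i|J_i^t|^2. \tag{16}
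$$

*Step 5: energy accumulates slowly.* We now define $Y_t$ on the whole probability space, for each odd $k$ and each $q\in A'$. In (14), expand $x_j^t$ in $\mathbf e_1,\dots,\mathbf e_K$ and the noise of slots before $t$. Replace $\alpha_k(x_j^t)$ by zero if the expansion is not unique or if this coefficient has modulus above 2. By (13) and the power constraint, this changes nothing on $\Omega$ up to slot $T_0$.

Let $\mathcal F_t$ be the history through the computation step of slot $t$, which is independent of $H^t$. Then
$$
\mathbb E[Y_t\mid\mathcal F_t]\le4\kappa\,\mathcal E(u)\le\frac{4\kappa}{R_*},\qquad\mathbb E[Y_t^2\mid\mathcal F_t]\le C_H,
$$
where $C_H$ depends only on the law of $H$. In the first case of the definition of $\kappa$, the first bound holds because the coefficients are $\mathcal F_t$-measurable and the cross terms have mean zero. Otherwise it follows from Cauchy–Schwarz on the at most $\kappa$ nonzero terms of (14).

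Call an odd $k$ *fast* if $\tau_k\le T_0$ and $\sum_{t=\tau_k}^{\tau_k+n-1}Y_t\ge\Lambda^2/400$ for some $q\in A'$. The conditional means in this sum total at most $\Lambda^2/800$. Since $\tau_k$ is a stopping time, Chebyshev's inequality for martingale differences gives
$$
\Pr(k\text{ is fast})\le mnC_H(800/\Lambda^2)^2.
$$
For a fixed network this is $O(\Lambda^{-2})$, hence at most $1/16$ for small $\varepsilon$. By Markov's inequality, with probability at least $7/8$, at least $K/4$ of the $K/2$ odd indices are not fast.

This event and $\Omega$ hold together with probability at least $3/4$. Suppose that they hold and that $\tau_K\le T_0$. By (16), each odd index that is not fast has $\tau_{k+1}-\tau_k>n$. Then $\tau_K>nK/4$, a contradiction.

Hence every $x\in\mathcal S_1+\dots+\mathcal S_m$ has $\alpha_K(x)=0$ through slot $T_0$. By (13) and part 4 of Lemma 3, $\|\nabla\Phi(x)\|\ge\gamma/2$, that is, $\|\nabla f(bx)\|\ge2\varepsilon$. ∎

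### F. Proof of Theorem 3

The upper bound follows from (7), whose last term is dominated by the first for small $\varepsilon$.

Suppose that on some instance, with probability at least $3/4$, all vectors held through slot $T_0$ have gradient norm at least $2\varepsilon$. An algorithm of accuracy $\varepsilon$ outputs such a vector at device 1 with probability at most $1/4$. It must therefore run past $T_0$ with probability at least $1/2$, so $T^\star(\varepsilon)\ge T_0/2$. Theorem 2, applied to two single devices at resistance $R$, now gives the first term of the lower bound.

For the second term, let $\sigma>0$. We use the following result of Arjevani et al. [14, Lemmas 2 and 3]. For every $K\ge1$ and $p\in(0,1]$, there are a $152$-smooth $F:\mathbb R^K\to\mathbb R$, normalized by $F(0)=0$, and an unbiased gradient estimator $g(x,\xi)$ with $\xi\sim\mathrm{Bernoulli}(p)$, such that:

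- $F\ge-12K$ and $\|\nabla F\|_\infty\le23$, and $g$ has variance at most $23^2/p$;
- if $|x[K]|\le1$, then some $j$ has $|x[j]|\le1$ and $|\partial_jF(x)|>1$;
- if $|x[j]|\le1/4$ for all $j>k$, then $g(x,\xi)$ is supported on the first $k+\xi$ coordinates.

Put $r=300\sqrt K$ and
$$
\Psi(x)=\tfrac14\|x\|^2+\chi(\|x\|/r)\,F(x[1],\dots,x[K]).
$$
Since $|F|\le23\sqrt K\|x\|$, the function $\Psi$ is $C$-smooth. Its initial gap is at most $12K$. For $\|x\|\ge r$, its radial derivative is at least $r/2-23\sqrt K-92\sqrt K\ge1$. For $\|x\|<r$ and $|x[K]|\le1$, the second property gives $\|\nabla\Psi(x)\|\ge1/2$. We obtain an oracle for $\Psi$ by replacing $\nabla F$ with $g$ in the formula for $\nabla\Psi$.

Give every device the loss $4\varepsilon b\,\Psi(\theta/b)$, with $b=C\varepsilon/L$, $K=\lfloor cL\Delta/\varepsilon^2\rfloor$ and $p=C\varepsilon^2/\sigma^2$. For small $\varepsilon$, the oracle is admissible. Assumption 1 holds, since $br\le C_0\sqrt{\Delta/L}$ and the gradient at zero has norm at most $92\varepsilon$.

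Let $T_0=\lfloor K/(8m(1-\rho)p)\rfloor$. Take the event $\Omega$ of Appendix E with $\eta=1/r$, and $d$ large enough that $\Pr(\Omega)\ge7/8$. A query with $\|x\|\ge2r$ returns a multiple of $x$. On $\Omega$, any other query with $\alpha_j(x)=0$ has $|x[j]|\le1/4$, by (13). By the third property, $\mathbf e_K$ can appear only after $K$ completed queries with $\xi=1$.

The expected number of such queries in $T_0$ slots is at most $K/8$. Hence, with probability at least $3/4$, all held vectors have $\alpha_K=0$ and gradient norm at least $2\varepsilon$ through slot $T_0$. Since $T_0\ge cL\Delta\bar\sigma^2/\varepsilon^4$, this gives the second term. The larger of the two terms is at least half their sum. ∎
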